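# Finite Automata and Boolean Combinations of Patterns with Repeated Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite unions of regular patterns, in which no variable is repeated, define the languages of dot-depth 1/2. We determine which regular languages are obtained when variables may be repeated. Over any finite alphabet, we characterize the regular languages that are finite unions of pattern languages, those that are positive Boolean combinations of pattern languages, and those that are Boolean combinations of pattern languages. All three properties are decidable for a given finite automaton. The patterns are unrestricted and need not define regular languages themselves.

## 1 Introduction

A pattern, in the sense of Angluin [1], is a word of constants and variables. Its language consists of the words obtained by substituting the variables. Unions with no bound on the number of patterns were studied by Shinohara and Arimura [2]. Cano and García [3] related them to the algebraic theory of automata. They observed that finite unions of *regular* patterns define the languages of dot-depth 1/2, and derived an inference algorithm for the case of bounded constant segments. Through this correspondence one can tell whether the language of an automaton can be written with regular patterns. For unions this is a theorem of Pin and Weil [4], and for Boolean combinations a theorem of Knast [5].

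The correspondence leaves out the distinctive feature of patterns, the repetition of variables. With repetitions, pattern languages need not be regular, and their inclusion problem is undecidable [6]. Repetitions also produce new regular languages. Jain, Ong and Stephan [7] found patterns whose languages are regular but are generated by no regular pattern, and Reidenbach and Schmid [8] studied such patterns over small alphabets. These works concern a single pattern.

More recently, Thompson, Schweikardt and Freydenberger [9] characterized the regular languages definable in the logic FC, which can express every Boolean combination of patterns. Their condition is therefore necessary in our setting. It is not sufficient, as Example 1 will show.

We characterize the regular members of three classes: the finite unions of pattern languages, their positive Boolean combinations, and their Boolean combinations (Theorems 1–3). Each characterization is a pair of decidable conditions on the syntactic morphism. Two consequences follow.

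- In each of the three cases, a regular language that has a description has one by Shinohara's non-cross patterns [10].
- A regular Boolean combination of pattern languages is a Boolean combination of finite unions that are themselves regular languages.

The conditions treat separately the idempotents whose preimage consists of powers of one word. A distinction of this kind, for group elements, is used in [9]. At all other idempotents we recover the conditions of Pin and Weil and of Knast.

Several techniques come from earlier work. Changing a segment that no variable boundary cuts is an idea of Karhumäki, Mignosi and Plandowski [11]. Factorization forests are used as in [4]. Section 5 combines the ordered covers of Straubing and Thérien [12] with the analysis of Green's relations along a word found in [13, 14].

## 2 Preliminaries

### 2.1 Formal Languages

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty word. If $w=uvu'$, then $v$ is a *segment* of $w$. A nonempty word is *primitive* if it is not a power of a shorter word. We use three classical facts [15, 16].

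- **(W1)** A primitive word $r$ occurs in $r^n$ only at multiples of $|r|$. Hence $r\sigma r$ is a segment of a power of $r$ only if $\sigma\in r^*$.
- **(W2)** (Fine and Wilf.) If powers of primitive words $z,z'$ have a common segment of length $|z|+|z'|$, then $|z|=|z'|$.
- **(W3)** (Lyndon and Schützenberger.) If $u,v$ are not powers of a common word and $i,j\ge2$, then $u^iv^j$ is primitive.

Throughout, $\eta:\Sigma^+\to S$ is a morphism onto a finite semigroup, and $\eta(w)$ is the *value* of $w$. We adjoin a new identity $\eta(\epsilon)$ to obtain $S^1$. We fix $\omega\ge1$ such that every $s^\omega$ is idempotent.

Green's relations are defined by $x\,\mathcal R\,y\iff xS^1=yS^1$ and $x\,\mathcal L\,y\iff S^1x=S^1y$. If $x\,\mathcal R\,xst$ then $x\,\mathcal R\,xs$, and dually. In a word $uav$, the displayed letter $a$ is an *$\mathcal R$-drop* if $\eta(u)$ and $\eta(ua)$ are not $\mathcal R$-equivalent. It is an *$\mathcal L$-drop* if $\eta(v)$ and $\eta(av)$ are not $\mathcal L$-equivalent. A word has at most $|S|$ drops of each kind.

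A finite monoid $M$ has a unique minimal ideal. If $m$ belongs to it, then $mMm$ is a group containing $m$. Surjective morphisms map minimal ideals onto minimal ideals. See [17] for these facts.

For a regular language $L$ and nonempty words $u,v$, write $u\le v$ if $\alpha u\beta\in L$ implies $\alpha v\beta\in L$ for all $\alpha,\beta\in\Sigma^*$. Identifying equivalent words gives the *syntactic morphism* of $L$ and the *syntactic order* on its image.

We also use Simon's theorem [18]. It states that every nonempty word has a factorization tree whose height is bounded in terms of $|S|$. The leaves are letters, and every inner node either has two children or has children that all share one idempotent value.

### 2.2 Pattern Languages

A *pattern* is a word over $\Sigma$ and an infinite set of variables. A *substitution* is a morphism on patterns that fixes $\Sigma$. The images of $p$ under substitutions are its *instances*, and $L(p)$ is the set of its instances in $\Sigma^*$. If $q$ is an instance of $p$, then $L(q)\subseteq L(p)$.

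A *match* of $p$ on $w\in\Sigma^*$ is a substitution $h$ with $h(p)=w$. Its *cuts* are the boundaries between the images of consecutive symbols of $p$. A pattern is *non-cross* if no other variable occurs between two occurrences of the same variable.

We write $\mathcal P^+\mathcal L$ for the class of finite, possibly empty, unions of pattern languages. Its closure under finite unions and intersections is $\mathrm{Pos}(\mathcal{PL})$, and its Boolean closure is $\mathrm{Bool}(\mathcal{PL})$.

Variables may be erased, but forbidding this gives the same three classes, provided that the empty pattern is allowed. In one direction, replace every variable $x$ by $a_xx$, for all choices of letters $a_x$. In the other, delete sets of variables in all possible ways.

### 2.3 Periodic and Branching Idempotents

**Definition 1.** An idempotent $e\in S$ is *periodic* if $\eta^{-1}(e)\subseteq r^+$ for a primitive word $r$, called its *root*. Otherwise it is *branching*.

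If $e$ is branching, put $I(e)=eSe$.

If $e$ is periodic, then $e=\eta(r^\omega)$, and $G_e=\{\eta(r^n)\mid n\ge\omega\}$ is a cyclic group. For $s\in eSe\setminus G_e$, let $M(e,s)$ be the submonoid of $eSe$ generated by $G_e\cup\{s\}$. Let $I(e)$ be the union of the minimal ideals of these monoids.

**Lemma 1.** *Let $e$ be periodic with root $r$.*

*(a) We have $e\eta(\sigma)e\in G_e$ if and only if $\sigma\in r^*$.*

*(b) If a submonoid $M$ of $eSe$ properly contains $G_e$, every idempotent of its minimal ideal is branching.*

*Proof.* (a) If $e\eta(\sigma)e\in G_e$, then $(r^\omega\sigma r^\omega)^\omega$ has value $e$ and lies in $r^+$, so (W1) applies. The converse is clear.

(b) Such an idempotent $g$ lies in $MsM$ for some $s=e\eta(\sigma)e$ with $\sigma\notin r^*$. So $g=\eta(w)=\eta(r^\omega w)$ for a word $w$ containing $r\sigma r$. If $w$ and $r^\omega w$ were powers of one primitive word, then $r^\omega$ would be too. This would give $w\in r^*$, against (W1). □

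We consider four conditions. In the first two, $\le$ is a quasi-order on $S$ compatible with the product.

- **(C1)** $e\le m$ for every branching $e$ and $m\in I(e)$.
- **(C2)** $e\le m$ for every periodic $e$ and $m\in I(e)$.
- **(C3)** $(my)^\omega=(my)^\omega m=(ym)^\omega$ for every periodic $e$, $m\in I(e)$ and $y\in eSe$.
- **(C4)** $(st)^\omega(s't')^\omega=(st)^\omega st'(s't')^\omega$ for all branching $e,f$, all $s,s'\in eSf$ and all $t,t'\in fSe$.

A regular language *satisfies* a condition if its syntactic morphism and order do.

## 3 Matching Patterns on Long Runs

Fix a primitive word $r$, words $\alpha,\beta$, a finite set $\Gamma\subseteq\Sigma^*\setminus r^*$ and a finite set $\Pi$ of patterns. Let $C$ be two more than the greatest length in $\Gamma\cup\{\alpha,\beta\}$. A *body* is a word with a given factorization
$$r^{n_0}\sigma_1r^{n_1}\cdots\sigma_kr^{n_k},\qquad k\ge0,\ n_i\ge1,\ \sigma_i\in\Gamma .$$
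The $r^{n_i}$ are its *runs* and the $n_i$ its *exponents*. When bodies are concatenated, adjacent runs are merged.

**Lemma 2.** *Let $W$ be a body. In every occurrence of $r^{2C}$ in $\alpha W\beta$, the two middle copies of $r$ are consecutive copies in a run of $W$.*

*Proof.* The occurrence has $(C-1)|r|$ letters on each side of these copies, so they meet neither $\alpha$ nor $\beta$. If they met some $\sigma_i$, the occurrence would contain $r\sigma_ir$, against (W1). Hence they lie in a run, and (W1) aligns them. □

**Lemma 3.** *Let $A,B$ be bodies, $\sigma\in\Gamma$ and $d\ge1$. There is a body*
$$Z=r^d\sigma r^{m_1}\sigma\cdots r^{m_q}\sigma r^d,$$
*where the $m_i$ are multiples of $d$ greater than $2C$, with the following property. Choose a match on $\alpha AZB\beta$ for every pattern of $\Pi$ that has one. Then some run $r^{m_i}$ lies, for every chosen match, inside the image of a non-repeated variable.*

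*Proof.* Take $q>2\sum_{p\in\Pi}|p|$. Choose each $m_i$ to differ by more than $2C$ from every other exponent of $AZB$.

A cut is interior to at most two of the displayed segments $\zeta_i=r\sigma r^{m_i}\sigma r$. Hence some $\zeta_i$ has no cut of any chosen match in its interior. For each match it then lies in the image of a variable. It remains to show that $\zeta_i$ does not have two disjoint occurrences.

Consider any occurrence of $\zeta_i$. By Lemma 2, its $m_i$ central copies of $r$, except fewer than $C$ at each end, belong to one run $r^n$. By (W1) this run contains neither the prefix nor the suffix $r\sigma r$ of the occurrence. It therefore lies inside the occurrence, and $|n-m_i|\le2C$. So every occurrence of $\zeta_i$ contains the displayed run $r^{m_i}$. □

**Lemma 4.** *Let $e$ be branching. For all $\alpha,\beta$ and every finite $\Pi$, there are words $u_1,u_2$ of value $e$ such that every $p\in\Pi$ matching $\alpha u_1u_2\beta$ satisfies $\alpha u_1\Sigma^*u_2\beta\subseteq L(p)$.*

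*Proof.* Take a word $r^d$ of value $e$, with $r$ primitive, and a word $\sigma\notin r^*$ of value $e$. Apply Lemma 3 with $\Gamma=\{\sigma\}$ and $A=B=r^d$. Split $AZB=u_1u_2$ at the start of the run that it provides. In every chosen match, any word can be inserted there by changing the image of a non-repeated variable. □

**Lemma 5.** *Let $h$ be a match of $p$ on $\alpha W\beta$, where all exponents of the body $W$ are at least $N\ge2C|p|$. Then $p$ has an instance*
$$\alpha\,r^i\,x_1\gamma_1x_2\cdots\gamma_{k-1}x_k\,r^j\beta, \tag{1}$$
*where $k\ge1$, $0\le i,j\le N$, the $x_l$ are variables, not necessarily distinct, and $\gamma_l\in r^*\cup r^*\Gamma r^*$. If the image of some non-repeated variable of $p$ contains $r^{2C}$, this instance has a non-repeated variable.*

*Proof.* If $h(x)$ contains $r^{2C}$, write $h(x)=x'Y_xx''$, where $Y_x$ extends from the midpoint of the first occurrence of $r^{2C}$ to the midpoint of the last. It may be empty. Substitute $x'xx''$ for each such variable $x$, and $h(x)$ for every other variable.

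The resulting instance is $\alpha W\beta$ with the displayed occurrences of the $Y_x$ replaced by variables. By Lemma 2, these occurrences begin and end between copies of $r$ in runs.

Any $N$ consecutive copies of $r$ in a run contain $|p|$ disjoint occurrences of $r^{2C}$. One of them has no interior cut, so its midpoint belongs to a displayed $Y_x$, endpoints included. Thus no constant segment of the instance contains $N$ consecutive copies from a run. In particular none contains a whole run. This gives (1), and the last assertion follows from the construction. □

## 4 Characterizing Finite Unions

A *monomial* is a product of letters, copies of $\Sigma^*$, and languages $\eta^{-1}(e)$ with $e$ periodic.

**Lemma 6.** *If (C1) holds and $U\subseteq S$ is upward closed, then $\eta^{-1}(U)$ is a finite union of monomials.*

*Proof.* By induction on a factorization tree of $w$, we find a monomial $P_w\ni w$ all of whose words have value at least $\eta(w)$. For a leaf take the letter. For a binary node take the product of the two monomials.

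Now let the children $w_1,\dots,w_n$, with $n\ge3$, have idempotent value $e$. If $e$ is periodic, take $\eta^{-1}(e)$. If it is branching, take $P_{w_1}\Sigma^*P_{w_n}$, which is correct by (C1). The height is bounded, so only finitely many monomials arise. □

Let $e$ be periodic with root $r$. Concatenate all products of at most $|S|$ factors from $\{r^\omega xr^\omega,\ r^{\omega+1}\}$, and let $\theta_e$ be the $\omega$-th power of the result. We write $\theta_e(\sigma)$ for its instance under $x\mapsto\sigma$. For $\sigma\notin r^*$, these products represent every element of $M(e,e\eta(\sigma)e)$. Therefore
$$\eta(\theta_e(\sigma))\in I(e)\qquad\text{for all }\sigma\notin r^*. \tag{2}$$

Next, let $\pi$ be the $\omega$-th power of any product of copies of $r$ and $x$ in which both occur. Then $\pi(r^k)=r^{a+bk}$, where $a,b$ are positive multiples of $\omega$. The *cover of $e$ by $\pi$* is the finite set consisting of

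- the words $r^n$ of value $e$ with $n<a$, and
- the patterns $\pi r^c$ with $0\le c<b$ and $e\eta(r^c)=e$.

The languages of these patterns cover $\eta^{-1}(e)$. Substituting a word of $r^*$ for $x$ in any of them gives a word of value $e$.

Suppose that a cover has been chosen for each periodic idempotent. To *expand* a monomial, replace each $\Sigma^*$ by a variable and each $\eta^{-1}(e)$ by a member of its cover, in all possible ways, using a fresh variable for every factor. This gives finitely many non-cross patterns whose languages cover the monomial.

**Proposition 1.** *If (C1) and (C2) hold and $U\subseteq S$ is upward closed, then $\eta^{-1}(U)$ is a finite union of languages of non-cross patterns.*

*Proof.* Expand the monomials of Lemma 6, using the covers by $\theta_e$. By (2), every word generated comes from a word of a monomial by replacing some segments of periodic value $e$ with segments of value in $I(e)$. By (C2) its value lies in $U$. □

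**Theorem 1.** *A regular language belongs to $\mathcal P^+\mathcal L$ if and only if it satisfies (C1) and (C2).*

*Proof.* Sufficiency follows from Proposition 1, adding the pattern $\epsilon$ if needed.

Conversely, let $L=\bigcup_{p\in\Pi}L(p)$. Lemma 4, applied to each context $\alpha,\beta$, gives (C1).

Let $e$ be periodic with root $r$, and let $m$ lie in the minimal ideal of $M=M(e,s)$. The identity $g$ of the group $mMm$ is branching by Lemma 1. For $z$ in this group, (C1) gives $g\le z\le z^2\le\dots\le z^\omega=g$. Hence $mMm=\{m\}$.

Suppose that $\alpha r^\omega\beta\in L$. Use Section 3 with $\Gamma=\emptyset$, and take a large multiple $N$ of $\omega$. Some $p\in\Pi$ matches $\alpha r^N\beta$, so it has an instance (1) with every $\gamma_l\in r^*$. Let $\mu$ have value $m$, and substitute $r^{2N-i}\mu r^{2N-j}$ for every variable. We obtain $\alpha w\beta\in L$, where
$$\eta(w)=mg_1m\cdots g_{k-1}m=m$$
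for some $g_l\in G_e$. Thus $e\le m$. □

## 5 Characterizing Boolean Combinations

**Lemma 7.**

*(a) Under (C3), the minimal ideal of each $M(e,s)$ has a single element. This element is a zero of $M(e,s)$ and a branching idempotent.*

*(b) Under (C4), the equalities of (C3) hold for branching $e$ and all $m,y\in eSe$. In particular, $m^{\omega+1}=m^\omega$.*

*(c) Let $m\in I(e)$ and $x\in S^1$. Assume (C3) if $e$ is periodic, and (C4) if $e$ is branching. Then $xm\,\mathcal R\,xe$ implies $xm=xe$, and $mx\,\mathcal L\,ex$ implies $mx=ex$.*

*Proof.* (a) Let $m,m'$ belong to the minimal ideal. Taking $y=e$ gives $m^\omega=m^{\omega+1}=m$, so the ideal consists of idempotents and $mm'm=m$. Taking $y=m'$ gives $mm'=m=m'm$. By symmetry $m=m'$. Now use Lemma 1.

(b) Put $f=e$, and take $(s,t,s',t')$ to be first $(m,y,e,e)$ and then $(e,e,y,m)$.

(c) If $xm\,\mathcal R\,xe$, then $xe=xe\,my$ for some $y\in eSe$. Hence
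$$xe=xe(my)^\omega=xe(my)^\omega m=xm.$$
The other statement is dual. □

**Proposition 2.** *Every regular language $L\in\mathrm{Bool}(\mathcal{PL})$ satisfies (C3) and (C4).*

*Proof.* Let $\Pi$ be a finite set of patterns such that membership in $L$ depends only on which of them match.

*Condition (C4).* Put $g=(st)^\omega$ and $h=(s't')^\omega$, and fix $x,y\in S^1$. Start with words $\alpha_0,\beta_0$ of values $xg$ and $hy$. Lemma 4 for $e$ gives a word $w_0=\alpha_0u_1u_2\beta_0$ of value $xghy$.

Extend $\alpha_0u_1$ on the right and $u_2\beta_0$ on the left, obtaining words $\alpha_1,\beta_1$ of values $xgs$ and $t'hy$. Lemma 4 for $f$ gives a word $w_1$ of value $xgst'hy$. Extend its two halves by words of values $t(st)^{2\omega-1}$ and $(s't')^{2\omega-1}s'$. This returns to the values $xg$ and $hy$, and we repeat.

Every pattern of $\Pi$ that matches $w_n$ also matches $w_{n+1}$. The set of matching patterns is therefore eventually constant, so words of values $xghy$ and $xgst'hy$ agree on membership in $L$. As $x,y$ were arbitrary, $gh=gst'h$.

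*Condition (C3).* Let $e$ be periodic with root $r$. Let $s=e\eta(\sigma)e$ and $y=e\eta(\tau)e$, with $\sigma,\tau\notin r^*$. Let $M$ be the monoid generated by $G_e\cup\{s,y\}$, and let $J$ be its minimal ideal. By Lemmas 1(b) and 7(b), $zMz=\{z\}$ for all $z\in J$.

Fix $\alpha,\beta$ and put $\Gamma=\{\sigma,\tau\}$. Let $N$ be a positive multiple of $\omega$ with $N\ge2C|p|$ for all $p\in\Pi$. Let $\Pi_0$ consist of the patterns of $\Pi$ that have an instance (1) with a non-repeated variable.

From any body $W$ with all exponents at least $2N$, we construct a body $\widehat W$. Start with $A=B=W$. For each $p\in\Pi_0$ in turn, take an instance (1) in which some $x_l$ is not repeated. Write $A=r^iA'$ and $B=B'r^j$, and replace $A$ and $B$ by
$$r^i(A'B'\gamma_1)\cdots(A'B'\gamma_{l-1})A'
\quad\text{and}\quad
B'(\gamma_lA'B')\cdots(\gamma_{k-1}A'B')r^j .$$
The word $A$ grows only at its right end, and $B$ only at its left end. So the first exponent of $A$ and the last exponent of $B$ remain at least $2N$, and all exponents of $A,B,A',B'$ remain at least $N$.

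Substituting $A'wB'$ for $x_l$, with $w$ arbitrary, and $A'B'$ for the other variables shows that the new pair satisfies $\alpha A\Sigma^*B\beta\subseteq L(p)$. Later rounds preserve this inclusion. At the end, take $Z$ from Lemma 3, for $\sigma$ and $d=N$, and put $\widehat W=AZB$.

Every pattern of $\Pi_0$ matches $\alpha\widehat W\beta$. By Lemmas 3 and 5, no other pattern of $\Pi$ does. Therefore *membership of $\alpha\widehat W\beta$ in $L$ does not depend on $W$*.

The value of $W$ can be any element of $M$. If it is $z\in J$, then $\eta(\widehat W)\in zMz=\{z\}$. So the elements of $J$ behave alike in every context, and $J$ consists of a single zero $z$. The case $\tau=\sigma$ shows that $M(e,s)$ has a zero $m$, which is branching by Lemma 1.

Put $z'=(mym)^\omega=(my)^\omega m$. This element absorbs $M(e,s)$ on both sides. By Lemma 7(b), applied at the idempotent $m$, we also have $z'z'=z'yz'=z'$. Hence, if $W$ has value $z'$, so do all the words $A,B,A',B'$ of the construction, and so does $\widehat W$. It follows that $z'=z$.

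The idempotents $(my)^\omega$ and $(ym)^\omega$ lie in $Mz'M$, so they also equal $z$. This proves (C3) for $y\notin G_e$. For $y\in G_e$ it follows from $my=ym=m=m^2$. □

For the converse, assume (C3) and (C4) until the end of Proposition 3. Call a word *thick* if its value lies in $S^1eS^1$ for some branching $e$, and *thin* otherwise.

**Lemma 8.** *Let $R$ be an $\mathcal R$-class and $\Lambda$ an $\mathcal L$-class of $S^1$.*

*(a) If $w$ is thick and $x,x',x\eta(w),x'\eta(w)\in R$, then $x\eta(w)=x'\eta(w)$. The dual statement holds for $\Lambda$.*

*(b) All products $xy$ such that $x=xe\in R$ and $y=ey\in\Lambda$ for some branching $e$ are equal.*

*Proof.* (a) Write $\eta(w)=set$ with $e$ branching. Both $xse$ and $x'se$ lie in $R$, so $x'se=xsm$ for some $m\in eSe$. Lemma 7(c) gives $x'se=xse$.

(b) Let $(x,e,y)$ and $(x',f,y')$ be two such triples. There are $s,s'\in eSf$ and $t,t'\in fSe$ with $x'=xs$, $x=x't$, $y=s'y'$ and $y'=t'y$. Then
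$$xy=x(st)^\omega(s't')^\omega y=x(st)^\omega st'(s't')^\omega y=x'y'. \qquad\square$$

When a product as in (b) exists, denote it by $\kappa(R,\Lambda)$. A *junction* of $w$ is then a factorization $w=w_1w_2$, together with $x\in R$ and $y\in\Lambda$, such that
$$x\eta(w_1)\in R,\qquad \eta(w_2)y\in\Lambda,\qquad x\eta(w)y=\kappa(R,\Lambda).$$

**Definition 2.** The *basic languages* are the following.

- $\Sigma^{\le1}$, and the set $T$ of thin words.
- For each $\mathcal R$-class $R$, the set $F_R$ of words $w$ with $x\eta(w)\in R$ for some $x\in R$.
- For each $\mathcal L$-class $\Lambda$, the set $F_\Lambda$ of words $w$ with $\eta(w)y\in\Lambda$ for some $y\in\Lambda$.
- Whenever $\kappa(R,\Lambda)$ is defined, the set $F_{R,\Lambda}$ of words that lie in $F_R\cup F_\Lambda$ or have a junction.

These languages are regular and closed under segments, and so are their products. Consequently the longest prefix of a word in a product $FF'$ is found greedily: take the longest prefix in $F$, and then the longest prefix of the remainder in $F'$.

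**Lemma 9.** *Let $\gamma$ be a word and $\delta$ a thick word. There is a product $F$ of at most $2|S|$ basic languages such that the longest prefix of $\gamma\delta$ in $F$ is proper and contains every $\mathcal R$-drop of $\gamma$. The dual statement holds for suffixes.*

*Proof.* Start with the empty product. Let $\gamma'$ be the current longest prefix, and suppose that $\gamma$ has a drop beyond it. Let $\gamma'za$ be the prefix ending at the next drop $a$, and let $R$ be the class of $\eta(\gamma')$.

- If $z$ is thick, then $z\in F_R$, and $za\notin F_R$ by Lemma 8(a). Append $F_R\Sigma^{\le1}$. The new prefix is $\gamma'za$.
- If $z$ is thin and $za$ is thick, append $T\Sigma^{\le1}$, with the same result.
- If $za$ is thin, append $T$. The new prefix contains the drop $a$, and it is proper because $\delta$ is thick.

Every round passes a drop, so there are at most $|S|$ rounds. □

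**Proposition 3.** *Under (C3) and (C4), every language $\eta^{-1}(U)$ with $U\subseteq S$ is a Boolean combination of regular languages that are finite unions of languages of non-cross patterns.*

*Proof.* Let $\mathcal F$ be the set of products of at most $4|S|+1$ basic languages. Choose a morphism $\nu$ from $\Sigma^+$ onto a finite semigroup $S'$ such that words with the same image under $\nu$ have the same value under $\eta$ and belong to the same members of $\mathcal F$.

A *step* is a pair of words $(\alpha u\beta,\alpha v\beta)$ such that $\nu(u)$ is idempotent and $\nu(v)\in I(\nu(u))$, where Definition 1 is applied to $\nu$. For such a step, put $e=\eta(u)$ and $m=\eta(v)$. We have $\nu(uv)=\nu(vu)=\nu(v)$.

We claim that $m\in I(e)$. This is clear if $e$ is branching. If $e$ is periodic, then $\nu(u)$ is periodic with the same root $r$. By Lemma 1(a), $\nu(v)$ lies in the minimal ideal of some $M(\nu(u),\nu(u\sigma u))$ with $\sigma\notin r^*$. This monoid maps onto $M(e,e\eta(\sigma)e)$, which proves the claim.

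In the periodic case, moreover, $m$ is a branching idempotent by Lemma 7(a), and $\nu(v^n)=\nu(v)$ for some $n\ge4$. In both cases $v$ is thick.

*Claim 1. For every step and every $F\in\mathcal F$, if $\alpha v\beta\in F$ then $\alpha u\beta\in F$.*

For $T$ the hypothesis never holds. The same is true of $\Sigma^{\le1}$, since $\nu(v)=\nu(uv)$. For $F_R$ and $F_\Lambda$ the claim follows from Lemma 7(c). For $F_{R,\Lambda}$ it remains to consider junctions.

Suppose that $e$ is branching, and take a junction of $\alpha uvu\beta$. If the displayed $v$ lies in $w_1$ or in $w_2$, Lemma 7(c) allows us to replace it by $u$. Otherwise $x\eta(\alpha)e\in R$ and $e\eta(\beta)y\in\Lambda$. Their product is $\kappa(R,\Lambda)$, so $\alpha uu\beta$ has a junction.

Suppose that $e$ is periodic, and take a junction of $\alpha v^n\beta$. Either $\alpha v$ is a prefix of $w_1$, or $v\beta$ is a suffix of $w_2$. By symmetry assume the former. Since $m$ is idempotent, we can lengthen $w_1$, if necessary, until it contains $\alpha v^n$, and still have a junction. Lemma 7(c) then allows us to replace $v^n$ by $u$.

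Finally, let $F$ be a product, and factorize $\alpha uv\beta$ accordingly. If $v$ lies in one factor, replace it by $u$. Otherwise delete it, which replaces every factor by one of its segments. In both cases $\alpha u\beta\in F$.

*Claim 2. If a step has $\eta(\alpha u\beta)\ne\eta(\alpha v\beta)$, then some $F\in\mathcal F$ contains $\alpha u\beta$ but not $\alpha v\beta$.*

Put $x=\eta(\alpha)e$ and $y=e\eta(\beta)$, so that $xy\ne xmy$. Let $R$ be the $\mathcal R$-class of $x$ and $\Lambda$ the $\mathcal L$-class of $y$. By Lemma 7(c),
$$xm\notin R,\qquad my\notin\Lambda. \tag{3}$$

Suppose that $e$ is periodic. By (3), the word $\alpha uv$ has an $\mathcal R$-drop in $v$. Lemma 9, with $\gamma=\alpha uv$ and $\delta=v$, gives a product $F_1$ that contains $\alpha u$ but not $\alpha uvv$. Dually, some $F_2$ contains $u\beta$ but not $vvu\beta$. Then $F_1F_2$ contains $\alpha uu\beta$ but not $\alpha uv^nu\beta$, as required.

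Suppose that $e$ is branching, so that $\kappa(R,\Lambda)=xy$. Lemma 9, with $\gamma=\alpha u$ and $\delta=u$, gives $F_1$ such that the longest prefix of $\alpha uu$ in $F_1$ is proper and has its value in $R$. Choose $F_2$ dually for $uu\beta$. Then $F=F_1F_{R,\Lambda}F_2$ contains $\alpha u^4\beta$, and hence $\alpha u\beta$.

Assume that $F$ contains $\alpha v\beta$. It then contains $\alpha u^3vu^3\beta$, which forces $uvu\in F_{R,\Lambda}$. By Lemma 8(a), any $x'\in R$ with $x'e\in R$ satisfies $x'e=x$, and dually for $\Lambda$. With (3), this shows that $uv\notin F_R$ and $vu\notin F_\Lambda$. So $uvu$ has a junction that splits it inside $v$. Its elements $x',y'$ satisfy $x'e=x$ and $ey'=y$. Hence $xmy=x'my'=\kappa(R,\Lambda)=xy$, a contradiction. This proves Claim 2.

Let $\preceq$ be the quasi-order on $S'$ generated by $\nu(\alpha u\beta)\preceq\nu(\alpha v\beta)$, over all steps. It is compatible with the product, and it satisfies (C1) and (C2) for $\nu$ by construction.

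By Claim 1, the set of members of $\mathcal F$ containing a word can only shrink along a step. It is therefore constant along a cycle of steps in $S'$. By Claim 2, the value under $\eta$ is also constant along such a cycle. So $\eta^{-1}(U)$ is the preimage under $\nu$ of a union of equivalence classes of $\preceq$. Each class is the difference of two upward closed sets, and Proposition 1 applies to these. □

Propositions 2 and 3 give the following.

**Theorem 2.** *A regular language belongs to $\mathrm{Bool}(\mathcal{PL})$ if and only if it satisfies (C3) and (C4). In that case it is a Boolean combination of regular members of $\mathcal P^+\mathcal L$.*

## 6 Characterizing Positive Boolean Combinations

**Theorem 3.** *A regular language $L$ belongs to $\mathrm{Pos}(\mathcal{PL})$ if and only if it satisfies (C1) and (C3).*

*Proof.* Membership in a positive combination is preserved when the set of matching patterns grows. So Lemma 4 gives (C1), and Proposition 2 gives (C3).

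Conversely, by Lemma 6 it suffices to treat a monomial
$$P=K_0\Sigma^*K_1\cdots\Sigma^*K_t\subseteq L,$$
where no $K_i$ has a factor $\Sigma^*$, and to find $P'\in\mathrm{Pos}(\mathcal{PL})$ with $P\subseteq P'\subseteq L$.

*The patterns.* Let $k$ be the number of factors of $P$, and let $n\ge4k+2$ be a multiple of $\omega$. Let $\ell\ge1$ be a common multiple of the numbers $2|r|$, over all roots $r$. Put
$$H=|S|^2+1,\qquad Q=(t+1)H,\qquad D=Q\ell+1 .$$
For $1\le j\le Q$, expand $P$ using, for each periodic $e$ with root $r$, the cover by
$$\bigl(\theta_e^{\,D}\,r^{j\ell/|r|}\bigr)^n .$$
Let $P_j\supseteq P$ be the union of the resulting pattern languages, and put $P'=\bigcap_jP_j$.

Substituting $\sigma\notin r^*$ in the displayed pattern gives a word $z^n$, where $z=\theta_e(\sigma)^Dr^{j\ell/|r|}$. We call it a *block* with *base* $z$. The base is primitive by (W3), it is longer than every root, and
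$$|z|\equiv j\ell\pmod D. \tag{4}$$
By (2) and Lemma 7(a), its value is an idempotent of $I(e)$.

A match of one of these patterns marks consecutive disjoint segments, the *images* of $K_0,\dots,K_t$. Each image is a product of at most $2k$ letters, powers of roots and blocks. Replacing each block in the image of $K_i$ by the corresponding $r^\omega$ gives a word of $K_i$.

*Separating the $K_i$.* Let $v\in P'$, and choose a match for each $j$. We factorize $v=v_0\cdots v_t$ so that $v_i$ contains the image of $K_i$ under $H$ of the matches.

For $i=0,\dots,t-1$, select among the unused matches the $H$ whose images of $K_i$ end earliest. End $v_i$ where the last of these images ends. Under every match still unused, the image of $K_{i+1}$ starts at or after that point. The last $H$ matches serve for $v_t$.

We show that, for each $i$, the blocks in one of these $H$ images can all be replaced as above without changing $\eta(v_i)$. This turns $v$ into a word of $P$ with the same value, and so proves that $v\in L$.

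*Replacing the blocks.* Compute drops in the word $v_i$. The value of a base is idempotent. So a block can have $\mathcal R$-drops only in the first copy of its base, and $\mathcal L$-drops only in the last. Call an image *obstructed* if one of its blocks contains an $\mathcal R$-drop $\rho$, and the same block or a later one contains an $\mathcal L$-drop $\lambda$.

If an image is not obstructed, split $v_i$ just before the first of its blocks that has an $\mathcal R$-drop, or at the end if there is none. The blocks on the left have no $\mathcal R$-drop, and those on the right have no $\mathcal L$-drop. By Lemma 7(c), replacing the former from left to right preserves the value of the left part. Replacing the latter from right to left preserves the value of the right part.

Suppose, then, that all $H$ images are obstructed. Two of them, with indices $j\ne j'$, are obstructed by the same pair of positions $\rho<\lambda$. Among the blocks of these two images that meet $[\rho,\lambda]$, choose one with the longest base $z$, say in image $j$.

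Its $n-2$ inner copies of $z$ lie in $[\rho,\lambda]$, and hence in image $j'$. Since $n-2\ge4k$, one of the at most $2k$ pieces of image $j'$ shares at least $2|z|$ letters with them. That piece is a power of a root or a block. So it is a power of a primitive word $z'$, and $|z'|\le|z|$ by the choice of $z$.

By (W2), $|z'|=|z|$, so the piece is a block. Then (4) gives $j\ell\equiv j'\ell\pmod D$, which is impossible. □

## 7 Deciding the Three Classes

**Corollary 1.** *Given a finite automaton, it is decidable whether its language belongs to $\mathcal P^+\mathcal L$, to $\mathrm{Pos}(\mathcal{PL})$, and to $\mathrm{Bool}(\mathcal{PL})$. If the ordered syntactic morphism is given, the time is polynomial in $|S|$ and $|\Sigma|$. A regular language in any of the three classes has a description of the same kind that uses only non-cross patterns.*

*Proof.* Compute the syntactic morphism and order. For each idempotent $e$, take a shortest word of value $e$, whose length is at most $|S|$, and let $r$ be its primitive root. Then $e$ is periodic exactly when $\eta^{-1}(e)\subseteq r^*$, which is an inclusion between deterministic automata of polynomial size. The sets $I(e)$ and the four conditions are then computed from the multiplication table. All patterns constructed in the sufficiency proofs are non-cross. □

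*Example 1.* The following languages separate the classes. The first three are over $\{a,b\}$.

1. The language $\Sigma^*b(aaa)^*b\Sigma^*$ is not star-free, but it lies in $\mathcal P^+\mathcal L$. With $\theta=yyayaayyy$, it is the union of the languages of $xbbz$, $xb\theta bz$ and $xb\theta aaabz$. Indeed, if the image of $y$ contains $b$, the image of $\theta$ contains $ba^nb$ for three consecutive values of $n$.
2. The language $a^*$ has a periodic identity $e$ and a branching zero, and $I(e)=\{0\}$. It satisfies (C1) and (C3), but not (C2). So it lies in $\mathrm{Pos}(\mathcal{PL})$ but not in $\mathcal P^+\mathcal L$.
3. The complement of $L(xaay)$ lies in $\mathrm{Bool}(\mathcal{PL})$ but not in $\mathrm{Pos}(\mathcal{PL})$. The idempotent $\eta(b)=\eta(bab)$ is branching, and the words $b$ and $baab$ refute (C1).
4. Over $\{a,b,c\}$, the language $a^*b\Sigma^*$ is star-free, and hence definable in FC [9]. It is not in $\mathrm{Bool}(\mathcal{PL})$. For $e=\eta(a)$, $m=\eta(b)$ and $y=\eta(c)$, we have $(my)^\omega=m\ne y=(ym)^\omega$.

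When every idempotent is branching, (C2) and (C3) are vacuous. Condition (C1) is then the condition of [4] for dot-depth 1/2, and (C4) is the condition of [5] for dot-depth one. This happens, for instance, when every letter is syntactically equivalent to another letter. For such languages, repeating variables gives nothing new.

## 8 Conclusions

The correspondence between regular patterns and dot-depth extends to arbitrary patterns. Within the regular languages, the additional power of repeated variables is confined to the periodic idempotents, and it can be decided for unions, for positive Boolean combinations and for Boolean combinations.

The procedures take an automaton as input. They do not decide whether a given pattern defines a regular language, or whether an automaton accepts the language of a single pattern. We also leave open the exact complexity of the three problems in terms of the number of states.
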